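\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\med}{med}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Localized Conformal Prediction without Recalibration:\\
Exact Worst-Case Coverage and Its Dependence on Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized conformal prediction recalibrates the level of a locally weighted quantile. An example of Guan shows that, without this step, coverage in dimension $p$ can fall to order $1/p$. We determine how much can be lost. For every fixed symmetric localizer and nominal level $\alpha\ge1/2$, we reduce the worst case over all distributions and sample sizes to distributions whose covered mass sits at one point. For the exponential localizer on the line and $\alpha\ge3/4$, we solve this problem in closed form; at nominal level $95\%$, the worst-case coverage is about $87.4\%$. At a fixed $\alpha\ge3/4$, every radially nonincreasing kernel with finite positive integral has worst-case coverage at most $p^{-p/4}e^{O(p)}$, and the exponential and Gaussian kernels have a matching guarantee. In the limit $\alpha\to1$, the smallest inflation of miscoverage among all even kernels with finite positive integral has order $\sqrt p\,(4/3)^{p/2}$.
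\end{abstract}

\section{Introduction}
Conformal prediction (CP) turns a score function $V(x,y)$ into a prediction interval (PI) with a distribution-free guarantee \citep{vovk}. Suppose that $(X_i,Y_i)\in\real^p\times\real$, $i=1,\ldots,n+1$, are i.i.d., that $Y_{n+1}$ is unobserved, and write $V_i=V(X_i,Y_i)$. For a target level $\alpha$, CP thresholds the score at an empirical quantile and achieves
\begin{equation}\label{eq:goal}
\bP\{Y_{n+1}\in C(X_{n+1})\}\ge\alpha .
\end{equation}

The localized conformal prediction (LCP) of \citet{guan} lets the threshold adapt to the test feature. It gives $V_i$ a weight proportional to a localizer $H(X_{n+1},X_i)$ and takes a weighted quantile at a level $\tilde\alpha$, which is recalibrated from the data so that (\ref{eq:goal}) holds. We call the version with $\tilde\alpha=\alpha$ \emph{uncalibrated LCP}; \citet{hore} call it baseLCP. It needs only the weights around the test point, and it is the version for which \citet[Theorem 5.3]{guan} proves a finite-sample local guarantee. However, it can violate (\ref{eq:goal}). Proposition 2.5 of that paper places low scores at the origin and high scores at the $2p$ points $\pm e_j$. With a window localizer, the limiting coverage is
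\begin{equation}\label{eq:guan}
\frac{\alpha}{\alpha+2p(1-\alpha)}.
\end{equation}

Later work has repaired the procedure or added assumptions. \citet{hore} restore (\ref{eq:goal}) by randomizing the center of the localizer, and \citet{unify} place this in a general framework. \citet{mao} prove asymptotic validity of local spatial PIs under local exchangeability. \citet{min} and \citet{conrad} bound conditional coverage errors of localized methods under smoothness and density conditions. The coverage gap bound of \citet{beyond} is for weights fixed in advance. We know of no sharp distribution-free bound for uncalibrated LCP in this literature. It leaves open whether (\ref{eq:guan}) is near the worst case, and whether a better localizer would help.

We answer both questions. As an illustration, take the localizer $e^{-5|x-x'|}$ on the line from the opening example of \citet{guan}. For $\alpha\ge3/4$, the infimum of the coverage of uncalibrated LCP over all distributions and sample sizes is exactly
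\[
\frac{\alpha}{\alpha+(1-\alpha)\int_0^1\sqrt{2t^{-1/\alpha}-1}\,dt}.
\]
This is about $0.754$, $0.874$ and $0.974$ at $\alpha=0.9$, $0.95$ and $0.99$. As $\alpha\to1$, the worst-case miscoverage is asymptotic to $1+\pi/2$ times its nominal value.

Our main results are the following.
\begin{itemize}
\item For every fixed symmetric localizer and $\alpha\ge1/2$, the worst-case coverage has the form (\ref{eq:guan}), with $2p$ replaced by the largest mass of a configuration around a single center (Theorem \ref{thm:star}).
\item We compute this mass for the exponential localizer on the line when $\alpha\ge3/4$ (Theorem \ref{thm:line}).
\item For fixed $\alpha\ge3/4$ and every radially nonincreasing kernel with finite positive integral, the order $1/p$ in (\ref{eq:guan}) can be lowered to $p^{-p/4}e^{O(p)}$. For the exponential and Gaussian kernels it cannot be lowered further (Theorem \ref{thm:fixed}).
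\item As $\alpha\to1$, every even kernel with finite positive integral inflates miscoverage in the worst case by at least $\frac19\sqrt p\,(4/3)^{p/2}$. The same two kernels attain this order (Theorem \ref{thm:high}).
\end{itemize}

The closest mathematical precedent concerns bounds on local averaging operators that hold for all measures, a subject going back to \citet{stone}. \citet{aldaz} showed that the best $L^1$ bound for averages over balls is a strict kissing number, and we meet the same constant for the window localizer. Other borrowed ideas are credited where they are used. All proofs are in the Appendix.

\section{Uncalibrated LCP: A reduction to stars}
\subsection{Notations}
Throughout, a localizer is a fixed measurable function $H:\real^p\times\real^p\to[0,1]$ with $H(x,x)=1$ and $H(x,x')=H(x',x)$. It is a \emph{kernel localizer} if $H(x,x')=K(x-x')$ with $0<\int K<\infty$. A kernel localizer is \emph{radial} if $K(z)$ is a nonincreasing function of the Euclidean norm $\|z\|$. The exponential, Gaussian and window localizers have $K(z)=e^{-\|z\|/h}$, $e^{-\|z\|^2/h^2}$ and $\one\{\|z\|\le h\}$. The letter $C$ denotes absolute constants that may change from line to line.

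Write $H_{ij}=H(X_i,X_j)$ and $\hat\mF_i=\sum_{j=1}^{n+1}H_{ij}\delta_{V_j}\big/\sum_{j=1}^{n+1}H_{ij}$. Let $\hat\mF$ be $\hat\mF_{n+1}$ with $V_{n+1}$ replaced by $\infty$, and let $Q(\alpha;\mF)=\inf\{t:\mF((-\infty,t])\ge\alpha\}$. Uncalibrated LCP returns
\[
C_\alpha(X_{n+1})=\{y:V(X_{n+1},y)\le Q(\alpha;\hat\mF)\}.
\]
We always set $\gamma=(1-\alpha)/\alpha$. Sample $i$ is \emph{missed} if $V_i>Q(\alpha;\hat\mF_i)$, which is equivalent to
\begin{equation}\label{eq:missed}
\sum_{j:V_j\ge V_i}H_{ij}\le\gamma\sum_{j:V_j<V_i}H_{ij}.
\end{equation}
The PI fails to cover $Y_{n+1}$ exactly when sample $n+1$ is missed. The worst-case coverage is
\[
c_H(\alpha)=\inf\bP\{V_{n+1}\le Q(\alpha;\hat\mF)\},
\]
where the infimum is over all $n$ and all laws of the i.i.d.\ pairs $(X_i,V_i)$. All our examples have $V\ge0$, so they can be realized with the regression score $V(x,y)=|y|$.

\subsection{Stars and the marginal coverage guarantee}
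\begin{definition}
Let $\gamma\in[0,1]$. A \emph{$\gamma$-star} consists of a center $o$, an ordered list of points $x_1,\ldots,x_m$ (repetitions allowed) and masses $\nu_1,\ldots,\nu_m>0$ such that
\begin{equation}\label{eq:star}
\sum_{j\le i}\nu_jH(x_i,x_j)\le H(x_i,o)+\gamma\sum_{j>i}\nu_jH(x_i,x_j),\qquad i=1,\ldots,m.
\end{equation}
We write $\kappa_\gamma=\kappa_\gamma(H)$ for the supremum of $\sum_i\nu_i$ over all $\gamma$-stars.
\end{definition}
Condition (\ref{eq:star}) is the population form of (\ref{eq:missed}) when the scores decrease along the list and the center carries mass $1/\gamma$ and the lowest score. We have $1\le\kappa_0\le\kappa_\gamma$, and these constants do not depend on the bandwidth $h$.

\begin{theorem}\label{thm:star}
For every localizer $H$ and $\alpha\in[1/2,1)$,
\[
c_H(\alpha)=\frac1{1+\gamma\kappa_\gamma(H)}.
\]
In every data set, the fraction of samples that are not missed is at least $c_H(\alpha)$. Moreover,
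\begin{equation}\label{eq:limit}
1-c_H(\alpha)\le(1-\alpha)\kappa_0(H),\qquad\lim_{\alpha\to1}\frac{1-c_H(\alpha)}{1-\alpha}=\kappa_0(H).
\end{equation}
\end{theorem}

A missed sample may draw the right side of (\ref{eq:missed}) from many covered samples, so spreading the covered mass could conceivably be worse than concentrating it. The proof rules this out with two linear complementarity problems. The first charges the missed samples to the covered ones. The second converts the charge on any one covered sample into a star centered there.

\begin{remark}
The bound for each data set is deterministic. The guarantee therefore extends to exchangeable data, and to scores and bandwidths that depend on the unordered set of all $n+1$ samples.
\end{remark}

The theorem also limits how far recalibration can enlarge a PI.
\begin{corollary}\label{cor:cal}
Let $\beta\in[1/2,1)$. The PI $C_\beta$ satisfies (\ref{eq:goal}) for all distributions, scores and sample sizes if and only if $c_H(\beta)\ge\alpha$. In that case, for every data set, $C_\beta(X_{n+1})$ contains the recalibrated level-$\alpha$ PI of \citet[Corollary 2.3]{guan}.
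\end{corollary}

\section{Exact constants}
\begin{theorem}\label{thm:line}
Let $p=1$ and $H(x,x')=e^{-|x-x'|/h}$. For $\alpha\in[3/4,1)$,
\begin{equation}\label{eq:line}
\kappa_\gamma(H)=\int_0^1\sqrt{2t^{-1/\alpha}-1}\,dt .
\end{equation}
In particular $\kappa_0(H)=1+\pi/2$. For $\alpha\in[1/2,3/4)$, the integral is a lower bound on $\kappa_\gamma(H)$.
\end{theorem}
The extremal stars spread over the whole line, with scores increasing away from the center. By numerical evaluation of (\ref{eq:line}), the fixed level $\beta=0.981$ guarantees $95\%$ coverage, whereas $\beta=0.98$ does not.

Let $\tau_p$ be the largest number of points in the closed unit ball of $\real^p$ with all pairwise distances greater than $1$. It equals $2$, $5$ and $12$ for $p=1,2,3$; see \citet{aldaz}.
\begin{proposition}\label{prop:window}
The window localizer has $\kappa_0=\tau_p$. For $p=1$ and $\alpha\in[1/2,1)$, it has $c_H(\alpha)=2\alpha-1$.
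\end{proposition}

\section{Dependence on the dimension and the choice of $H$}
\subsection{Fixed coverage level}
\begin{theorem}\label{thm:fixed}
Let $p\ge1$, $\alpha\in[3/4,1)$ and $\ell=\min\{p,\ln(1/\gamma)\}$.
\begin{enumerate}
\item[(i)] Every radial localizer has $\kappa_\gamma\ge C^{-p}(p/\ell)^{p/4}$.
\item[(ii)] The exponential and Gaussian localizers have $\kappa_\gamma\le C^{p}(p/\ell)^{p/4}$.
\end{enumerate}
Hence, for fixed $\alpha$ and $p\to\infty$, the supremum of $c_H(\alpha)$ over radial localizers is $p^{-p/4}e^{O(p)}$.
\end{theorem}
The example in (i) is a long chain of concentric spheres with $V=\|X\|$. Each sphere is missed because of the weight of the sphere just inside it, which is itself missed. Only the innermost sphere can be covered, and the ratios between successive masses compound along the chain. This mechanism comes from the last term in (\ref{eq:star}), which the example behind (\ref{eq:guan}) does not use.

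\subsection{Coverage level close to one}
When $\alpha\to1$ with $p$ fixed, (\ref{eq:limit}) shows that $\kappa_0$ governs the loss. Here we can treat kernels of any shape.
\begin{theorem}\label{thm:high}
Let $p\ge1$.
\begin{enumerate}
\item[(i)] Every kernel localizer has $\kappa_0\ge\frac19\sqrt p\,(4/3)^{p/2}$.
\item[(ii)] The exponential and Gaussian localizers have $\kappa_0\le C\sqrt p\,(4/3)^{p/2}$.
\end{enumerate}
\end{theorem}
Since $\kappa_\gamma\ge\kappa_0$, part (i) gives an explicit bound at every $\alpha\ge1/2$. For $\alpha=0.95$ and $p=53$, the dimension of the Facebook data in \citet{guan}, every kernel localizer has $c_H(\alpha)<0.012$, while (\ref{eq:guan}) equals $0.152$.

\section{Discussion}
Uncalibrated LCP has a useful distribution-free guarantee on the line, where the exponential and window localizers need only a modest fixed increase of the level. In high dimension, every kernel localizer needs its nominal miscoverage divided by an exponentially large factor. This quantifies the case for recalibration or randomization. These are worst-case statements, and they are consistent with the asymptotic validity proved under regularity conditions in \citet[Theorem 5.2]{guan}.

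Some restriction on the localizer is necessary, even on the line. Let each sample weight itself and its $k\ge1/\gamma$ nearest neighbors equally, and take $V=X=e^{RU}$ with $U$ uniform on $[0,1]$. As $R\to\infty$, consecutive order statistics have ratio above $2$ with probability tending to one. Every sample of rank above $k$ then has all its neighbors on its left and is missed. The limiting coverage is at most $k/(n+1)$.

Two questions remain open. We have not proved equality in (\ref{eq:line}) for $1/2<\alpha<3/4$, and we do not know whether Theorem \ref{thm:fixed}(i) holds for kernels that are not radial.

\begin{thebibliography}{99}
\bibitem[Aldaz(2018)]{aldaz} Aldaz, J. M. (2018). Kissing numbers and the centered maximal operator. arXiv:1811.10478.
\bibitem[Banaszczyk(1993)]{bana} Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. \emph{Math. Ann.} 296.
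\bibitem[Barber et al.(2023)]{beyond} Barber, R. F., Cand\`es, E. J., Ramdas, A. and Tibshirani, R. J. (2023). Conformal prediction beyond exchangeability. \emph{Ann. Statist.} 51.
\bibitem[Barber and Tibshirani(2025)]{unify} Barber, R. F. and Tibshirani, R. J. (2025). Unifying different theories of conformal prediction. arXiv preprint.
\bibitem[Beckner(1975)]{beckner} Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. of Math.} 102.
\bibitem[Conrad et al.(2026)]{conrad} Conrad, A., Isaev, R., Belomestny, D., Moulines, E. and Samsonov, S. (2026). Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206.
\bibitem[Cottle et al.(1992)]{cottle} Cottle, R. W., Pang, J.-S. and Stone, R. E. (1992). \emph{The Linear Complementarity Problem}. Academic Press.
\bibitem[Guan(2023)]{guan} Guan, L. (2023). Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika} 110. Numbering follows arXiv:2106.08460.
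\bibitem[Hore and Barber(2025)]{hore} Hore, R. and Barber, R. F. (2025). Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B} 87. arXiv:2310.07850.
\bibitem[Leinster and Meckes(2016)]{leinster} Leinster, T. and Meckes, M. W. (2016). Maximizing diversity in biology and beyond. \emph{Entropy} 18.
\bibitem[Lieb and Loss(2001)]{lieb} Lieb, E. H. and Loss, M. (2001). \emph{Analysis}, 2nd ed. American Mathematical Society.
\bibitem[Mao et al.(2024)]{mao} Mao, H., Martin, R. and Reich, B. J. (2024). Valid model-free spatial prediction. \emph{J. Amer. Statist. Assoc.} 119.
\bibitem[Min et al.(2026)]{min} Min, Y., Peng, L. and Zou, C. (2026). A unified theory of conditional coverage in conformal prediction with applications. arXiv:2605.11602.
\bibitem[Stone(1977)]{stone} Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.
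\bibitem[Vovk et al.(2005)]{vovk} Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.
\end{thebibliography}

\appendix
\section{Supplemental lemmas}\label{app:lem}
We state five lemmas here, use them in Appendix \ref{app:main}, and prove them in Appendix \ref{app:proofs}. Lemma \ref{lem:comp} is a classical existence result for linear complementarity problems \citep{cottle}.

\begin{lemma}\label{lem:pop}
Suppose that $\bE[H(x,X)\one\{V\ge v\}]<\gamma\,\bE[H(x,X)\one\{V<v\}]$ for all $(x,v)$ in a measurable set $B$. Then $c_H(\alpha)\le\bP\{(X,V)\notin B\}$.
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $A$ be a square matrix with $z^\top Az\ge\|z\|^2$ for all $z\ge0$. For every vector $b$ there is $z\ge0$ such that $Az\ge b$, with $(Az)_i=b_i$ whenever $z_i>0$.
\end{lemma}

For a continuous, piecewise linear, nondecreasing function $a$ on $[0,1]$ with $a(0)=0$, define
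\[
M_a(t)=(1+\gamma)\int_t^1a(s)^\gamma\,ds,\qquad J(a)=\int_{\{a'>0\}}\sqrt{1+M_a\,a^{-1-\gamma}}\;a'\,dt .
\]
\begin{lemma}\label{lem:concave}
Let $0<\gamma\le1/3$. If $a$ and $b$ are two such functions with $a(t)+b(t)=t$, then
$J(a)+J(b)\le\int_0^1\sqrt{2t^{-1-\gamma}-1}\,dt$.
\end{lemma}

\begin{lemma}\label{lem:tilt}
Let $K(z)=e^{-\sqrt p\|z\|}$ or $K(z)=e^{-\|z\|^2/2}$. Let $\mu$ be a finitely supported positive measure, and set $\mE=\iint K(x-y)\,d\mu(x)d\mu(y)$. If $\|\theta\|^2\le p/4$, then
\[
\iint K(x-y)e^{\theta^\top(x-y)}d\mu(x)d\mu(y)\le e^{2\|\theta\|^2}\mE,\qquad\int K(x)e^{\theta^\top x}d\mu(x)\le e^{\|\theta\|^2}\mE^{1/2}.
\]
\end{lemma}

For $p\ge3$, let $U,U'$ be independent and uniform on the unit sphere $\mathbb S^{p-1}$, and let $S=\|U-U'\|$. We use the standard facts that
\begin{equation}\label{eq:sphere}
\|rU-sU'\|^2=(r-s)^2+rsS^2,\qquad S\text{ has density }\ c_p\,w^{p-2}(1-w^2/4)^{(p-3)/2}\ \text{ on }[0,2],
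\end{equation}
where $c_p=|\mathbb S^{p-2}|/|\mathbb S^{p-1}|$ satisfies $C^{-1}\sqrt p\le c_p\le\sqrt{p/(2\pi)}$.

\begin{lemma}\label{lem:sets}
Let $p\ge3$ and $\beta_p=3\sqrt3\,c_p\,p^{-1}(3/4)^{p/2}$. For sets $A,B,D\subset\real^p$ of finite volume,
\[
\iint\one_A(x)\one_B(y)\one_D(x-y)\,dx\,dy\le\beta_p\,(|A||B||D|)^{2/3}.
\]
\end{lemma}
The factor $(3/4)^{p/2}$ is the constant in the sharp Young inequality with exponents $3/2$ \citep{beckner}. Restricting to indicators gains a factor of order $p^{-1/2}$.

\section{Proofs of the main results}\label{app:main}
\subsection{Proof of Theorem \ref{thm:star}}
\textbf{Step 1: several centers.} Fix $\gamma\in[0,1]$ and points $x_1,\ldots,x_m$. Let $A_{ij}=H(x_i,x_j)$ for $j\le i$, and $A_{ij}=-\gamma H(x_i,x_j)$ for $j>i$. Write $b_o=(H(x_i,o))_{i\le m}$. We claim that, for any $\lambda>0$ and points $o_1,\ldots,o_N$,
\begin{equation}\label{eq:claim}
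A\one\le\lambda\sum_{k=1}^Nb_{o_k}\quad\Longrightarrow\quad m\le\lambda N\kappa_\gamma .
\end{equation}
By symmetry of $H$, for $z\ge0$ we have
\[
z^\top Az=\|z\|^2+(1-\gamma)\sum_{j<i}H(x_i,x_j)z_iz_j\ge\|z\|^2.
\]
So Lemma \ref{lem:comp} applies to $A^\top$ and to every principal submatrix of $A$. Take $w\ge0$ with $A^\top w\ge\one$ and equality on $I=\{i:w_i>0\}$. Then
\[
m\le w^\top A\one\le\lambda\sum_kw^\top b_{o_k}.
\]
For a given $o$, take $\nu\in\real^I$, $\nu\ge0$, with $A_{II}\nu\ge(b_o)_I$ and equality wherever $\nu_i>0$. The points with $\nu_i>0$, in their original order, satisfy (\ref{eq:star}) with equality, so they form a $\gamma$-star. Therefore
\[
w^\top b_o\le w_I^\top A_{II}\nu=\sum_{j\in I}(A^\top w)_j\nu_j=\sum_{j\in I}\nu_j\le\kappa_\gamma ,
\]
which proves (\ref{eq:claim}).

\textbf{Step 2: the guarantee.} Relabel a data set so that the missed samples are $1,\ldots,m$, with $V_1\ge\cdots\ge V_m$. For $i\le m$, (\ref{eq:missed}) implies
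\[
\sum_{j\le i}H_{ij}\le\gamma\sum_{j=i+1}^{n+1}H_{ij},\qquad\text{equivalently}\qquad\sum_{j\le i}H_{ij}\le(1-\alpha)\sum_{j=1}^{n+1}H_{ij}.
\]
Apply (\ref{eq:claim}) to the first form, with centers $X_{m+1},\ldots,X_{n+1}$. This gives $m\le\gamma\kappa_\gamma(n+1-m)$. Apply (\ref{eq:claim}) for $0$-stars to the second form, with all $n+1$ features as centers. This gives $m\le(1-\alpha)\kappa_0(n+1)$. By exchangeability the miscoverage equals $\bE[m]/(n+1)$. Hence $c_H(\alpha)\ge1/(1+\gamma\kappa_\gamma)$, and the inequality in (\ref{eq:limit}) holds.

\textbf{Step 3: sharpness.} Take a $\gamma$-star and $\lambda\in(0,1)$. Give $(X,V)=(o,0)$ mass $1/\gamma$, give $(x_i,m+1-i)$ mass $\lambda^{m+1-i}\nu_i$, and normalize. Changing the masses in this way multiplies the positive left side of (\ref{eq:star}) by at most $\lambda^{m+1-i}$ and the right side by at least $\lambda^{m-i}$. So the inequality becomes strict, and Lemma \ref{lem:pop} applies to every atom other than $(o,0)$. Letting $\lambda\to1$ gives $c_H(\alpha)\le1/(1+\gamma\sum_i\nu_i)$. Taking the supremum over stars proves the formula for $c_H$. Finally, $1-c_H(\alpha)\ge1-1/(1+\gamma\kappa_0)$, which gives the limit in (\ref{eq:limit}).\qed

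\subsection{Proof of Corollary \ref{cor:cal}}
The first assertion is the definition of $c_H$. For the second, fix a candidate $y$ and let $T_i=\hat\mF_i((-\infty,V_i))$. Then $V_i\le Q(t;\hat\mF_i)$ if and only if $T_i<t$. The recalibrated level $\tilde\alpha$ is the smallest $t$ with $\#\{i:T_i<t\}\ge\alpha(n+1)$ in a finite set $\Gamma$ that contains every $T_i$. Suppose that $y\notin C_\beta(X_{n+1})$, that is, $T_{n+1}\ge\beta$. By Theorem \ref{thm:star},
\[
\#\{i:T_i<T_{n+1}\}\ge\#\{i:T_i<\beta\}\ge\alpha(n+1).
\]
Thus $\tilde\alpha\le T_{n+1}$, and the recalibrated PI excludes $y$ as well.\qed

\subsection{Proof of Theorem \ref{thm:line}}
We may take $h=1$ and $o=0$. A point is on the right side if $x_i\ge0$, and otherwise on the left. Set $\rho_i=\nu_ie^{-|x_i|}$ and $y_i=e^{2|x_i|}-1$. Let $y_{ij}=\min(y_i,y_j)$ for points on the same side and $y_{ij}=0$ otherwise. Then $H(x_i,x_j)=e^{-|x_i|-|x_j|}(1+y_{ij})$, so (\ref{eq:star}) becomes
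\begin{equation}\label{eq:star1}
\sum_{j\le i}\rho_j(1+y_{ij})\le1+\gamma\sum_{j>i}\rho_j(1+y_{ij}).
\end{equation}
The mass of the star is $\sum_i\rho_i\sqrt{1+y_i}$.

\textbf{Step 1: construction.} For $k=1,\ldots,m$, let $u_k=2\prod_{l=k}^{m-1}\{1+(1+\gamma)/l\}$. Backward induction gives
\[
ku_k=2m+\gamma\sum_{l>k}u_l.
\]
List $m$ pairs of points. The $k$th pair has one point on each side, both with $y=u_k-2$ and $\rho=1/(2m)$; the last pair lies at the origin, where the side is immaterial. The displayed identity is (\ref{eq:star1}) with equality for the second point of the pair, and the constraint for the first point is weaker. The mass is $m^{-1}\sum_k\sqrt{u_k-1}$. As $m\to\infty$ we have $u_{\lceil tm\rceil}\to2t^{-1-\gamma}$, and $1+\gamma=1/\alpha$. Fatou's lemma gives the lower bound for every $\alpha\ge1/2$.

\textbf{Step 2: sorting an arbitrary star.} Suppose that point $i$ is followed by a point on the same side with a larger value of $y$. Let $k$ be the last such point, and move $i$ to just after $k$. The constraints of the points that $i$ passes become weaker, and those of the remaining points other than $i$ do not change. We have $y_{ij}\le y_{kj}$ for all $j$, with equality for $j>k$. So the new constraint of $i$ follows from the old constraint of $k$.

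Performing this move for $i=m-1,\ldots,1$ makes $y$ nonincreasing along each side. The last constraint gives $\sum_j\rho_j\le1$. If this is strict, append a point at the origin with $\rho=1-\sum_j\rho_j$. This preserves (\ref{eq:star1}) and increases the mass.

\textbf{Step 3: the upper bound.} Let $t_i=\sum_{j\le i}\rho_j$ and $y(t)=y_i$ on $(t_{i-1},t_i]$. Define $a$ by $a(0)=0$, with slope $1$ on this interval if $x_i$ is on the right and slope $0$ otherwise. Put $b(t)=t-a(t)$ and
\[
W(t)=(1+\gamma)(1-t)+\gamma\int_t^1y\,a'\,ds .
\]
For a point on the right, (\ref{eq:star1}) reads $y_ia(t_i)\le W(t_i)$. Since $a$ is nondecreasing and $W$ is decreasing, $ya\le W$ wherever $a'=1$. Hence, almost everywhere on $\{a>0\}$,
\[
-(a^\gamma W)'=(1+\gamma)a^\gamma+\gamma a^{\gamma-1}a'(ya-W)\le(1+\gamma)a^\gamma .
\]
As $W(1)=0$, integration gives $a^\gamma W\le M_a$. So $y\le M_aa^{-1-\gamma}$ wherever $a'=1$, and the mass on the right, $\int\sqrt{1+y}\,a'\,dt$, is at most $J(a)$. Likewise the mass on the left is at most $J(b)$. For $\alpha\ge3/4$ we have $\gamma\le1/3$, and Lemma \ref{lem:concave} proves (\ref{eq:line}). By Theorem \ref{thm:star}, $\kappa_0=\lim_{\gamma\downarrow0}\kappa_\gamma=\int_0^1\sqrt{2/t-1}\,dt=1+\pi/2$.\qed

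\subsection{Proof of Proposition \ref{prop:window}}
Take $h=1$. Unit masses on $\tau_p$ separated points of the unit ball form a $0$-star. Conversely, all points of a $0$-star lie within distance $1$ of its center. Select the last point, delete all points within distance $1$ of it, and repeat. By (\ref{eq:star}), each round deletes mass at most $1$. The selected points are more than $1$ apart, so there are at most $\tau_p$ rounds.

For $p=1$, (\ref{eq:limit}) now gives $c_H(\alpha)\ge2\alpha-1$. For the converse, let $X$ be uniform on $[0,R]$ and $V=B(1+X)$, where $B$ is an independent Bernoulli variable with mean $q<2(1-\alpha)$. At $(x,v)=(x,1+x)$ with $1\le x\le R-1$, the event $\{V\ge v\}$ has a fraction $q/2<1-\alpha$ of the local weight. Lemma \ref{lem:pop} gives $c_H(\alpha)\le1-q(1-2/R)$. Let $R\to\infty$ and $q\uparrow2(1-\alpha)$.\qed

\subsection{Proof of Theorem \ref{thm:fixed}(i)}
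Note that $\ell\ge1$, and set $\eta=\sqrt{\ell/p}$. Since $\kappa_\gamma\ge1$, we may assume $\eta\le1/400$. Then $p\ge400^2$ and $\gamma=e^{-\ell}$. Write $K(z)=\varphi(\|z\|)$. For $u>0$, consider the measure
\[
\lambda_u(dw)=\varphi(w)\,w^{p-2}\Big(1-\frac{w^2}{4u^2}\Big)_+^{(p-3)/2}dw,\qquad w>0,
\]
with total mass $\Lambda(u)>0$ and median $\med(u)$. The function $\Lambda$ is nondecreasing. So is $\med$, because the family has a monotone likelihood ratio. Put $\sigma_j=e^{-j}\med(e^j)$ for $j\in\mathbb Z$, so that $\sigma_{j+1}\ge\sigma_j/e$. Since $\int\varphi(w)w^{p-2}dw<\infty$, the median is bounded and $\sigma_j\to0$ as $j\to\infty$. Since $\varphi(0+)>0$, $\sigma_j$ tends to the median $\sqrt2$ of $S$ as $j\to-\infty$.

\textbf{Step 1: two spheres.} Let $r\le s$, $u=\sqrt{rs}$, $d=s-r$ and $\bar H(r,s)=\bar H(s,r)=\bE K(rU-sU')$. By (\ref{eq:sphere}),
\[
\frac{(rs)^{(p-1)/2}}{c_p}\bar H(r,s)=\int_0^\infty\varphi\big(\sqrt{d^2+w^2}\big)\,w^{p-2}\Big(1-\frac{w^2}{4u^2}\Big)_+^{(p-3)/2}dw\le\Lambda(s).
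\]
Substituting $v=\sqrt{d^2+w^2}$, and using $w\le v$ and $u\ge r$, shows that the integral is at least $\int_d^\infty(1-d^2/v^2)^{(p-3)/2}\lambda_r(dv)$. If $d\le\eta\med(r)$, restrict to $v\ge\med(r)$. The integral is then at least
\[
\tfrac12(1-\eta^2)^{p/2}\Lambda(r)\ge\tfrac\gamma2\Lambda(r).
\]

\textbf{Step 2: a chain of spheres.} Let $r_0<\cdots<r_L$ with $L\ge1$ and $r_i-r_{i-1}\le\eta\med(r_{i-1})$. Set
\[
q=\gamma^2/4,\qquad m_i=q^i\,r_i^{(p-1)/2}/\Lambda(r_i).
\]
Let $X$ be uniform on the sphere of radius $r_i$ with probability proportional to $m_i$, and let $V=\|X\|$. For $i\ge1$, Step 1 gives
\[
\sum_{l\ge i}m_l\bar H(r_i,r_l)\le\frac{c_p}{r_i^{(p-1)/2}}\frac{q^i}{1-q}<\frac{c_p}{r_i^{(p-1)/2}}\frac{\gamma^2q^{i-1}}2\le\gamma\,m_{i-1}\bar H(r_{i-1},r_i).
\]
By rotation invariance, Lemma \ref{lem:pop} applies at every point of these spheres, so $c_H(\alpha)\le m_0/(m_0+m_L)$. Theorem \ref{thm:star} yields $\kappa_\gamma\ge\gamma\kappa_\gamma\ge m_L/m_0$.

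\textbf{Step 3: the radii.} Let $a$ be the smallest integer such that $\sigma_j\le1/4$ for all $j\ge a$. Then $\sigma_a>1/(4e)>32\eta$. Let $b>a$ be the first later index with $\sigma_b<32\eta$. For $a\le j<b$, divide $[e^j,e^{j+1}]$ into $\lceil(e-1)/(\eta\sigma_j)\rceil\le2/(\eta\sigma_j)$ equal steps. The division points satisfy the condition of Step 2.

Since $\ln(1/q)\le4\ell=4p\eta^2$, the powers of $q$ lower $\ln m_i$ by at most $8p\eta/\sigma_j$ across this interval. Restricting $\lambda_{e^j}$ to $w\le\med(e^{j+1})$ gives
\[
\Lambda(e^j)\ge\tfrac12\big(1-e^2\sigma_{j+1}^2/4\big)^{p/2}\Lambda(e^{j+1})\ge\tfrac12e^{-2p\sigma_{j+1}^2}\Lambda(e^{j+1}).
\]
Using $\sigma_b<\sigma_a$ to shift the index in the sum of squares, we obtain
\begin{equation}\label{eq:gain}
\ln\frac{m_L}{m_0}\ge\sum_{j=a}^{b-1}\Big(\frac{p-1}2-\ln2-\frac{8p\eta}{\sigma_j}-2p\sigma_j^2\Big).
\end{equation}
Each term is nonnegative, because $32\eta\le\sigma_j\le1/4$. Let $N=\lfloor\ln\{1/(128\eta)\}\rfloor$. The sequence $\sigma_j$ falls by at most a factor $e$ at each step. So for each $t=1,\ldots,N$, some $j\in[a,b)$ has $4\sigma_j\in(e^{-t},e^{1-t}]$. Keep only these $N$ terms in (\ref{eq:gain}). Their last two parts are bounded by geometric series with sum at most $Cp$. Thus
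\[
\ln\kappa_\gamma\ge N\Big(\frac{p-1}2-\ln2\Big)-Cp\ge\frac p4\ln\frac p\ell-Cp.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:fixed}(ii)}
Scale $K$ as in Lemma \ref{lem:tilt}. Take a $\gamma$-star centered at $0$, and write $\nu=\sum_i\nu_i\delta_{x_i}$. Put $\varepsilon=\sqrt{\ell/32}$. For any $\theta$ of norm $\varepsilon$, set
\[
\mu_i=e^{\theta^\top x_i}\nu_i,\qquad\Delta_{ij}=\theta^\top(x_i-x_j),\qquad\mE=\sum_{i,j}\mu_i\mu_jK(x_i-x_j).
\]
Multiply the $i$th inequality in (\ref{eq:star}) by $e^{2\theta^\top x_i}\nu_i$, move its last term to the left, and sum over $i$. A pair $j<i$ contributes $\mu_i\mu_jK(x_i-x_j)(e^{\Delta_{ij}}-\gamma e^{-\Delta_{ij}})$ to the left side, and the diagonal contributes $\sum_i\mu_i^2$. Let $\langle\cdot\rangle$ denote the average over all pairs $(i,j)$ with weights $\mu_i\mu_jK(x_i-x_j)/\mE$. With Lemma \ref{lem:tilt}, we get
\begin{equation}\label{eq:energy}
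\frac\mE2\big\langle e^{-|\Delta|}-\gamma e^{|\Delta|}\big\rangle\le\sum_i\mu_ie^{\theta^\top x_i}K(x_i)\le e^{\varepsilon^2}\mE^{1/2}.
\end{equation}
Let $B=\langle e^{|\Delta|}\rangle$. Lemma \ref{lem:tilt} at $\pm2\theta$ gives $B^2\le\langle e^{2\Delta}+e^{-2\Delta}\rangle\le2e^{\ell/4}$. As $\gamma\le1/3$ and $e^\ell\le1/\gamma$, we have $\gamma B^2\le2\gamma^{3/4}<0.9$. By Jensen's inequality, the average in (\ref{eq:energy}) is at least $1/B-\gamma B\ge1/(10B)$. Hence $\mE\le400B^2e^{2\varepsilon^2}\le C^p$.

For $z\in\mathbb Z^p$, let $D_z=z+[-1/2,1/2)^p$. If $x,x'\in D_z$, then $K(x-x')\ge e^{-p}$ and $\theta^\top x\ge\theta^\top z-p$. Keeping only the pairs in a common cube in $\mE$ gives
\[
\sum_z\nu(D_z)^2e^{2\theta^\top z}\le C^p.
\]
The unit sphere has a $1$-net of at most $3^p$ points, and every $z$ satisfies $u^\top z\ge\|z\|/2$ for some $u$ in this net. Summing over $\theta=\varepsilon u$ gives $\sum_z\nu(D_z)^2e^{\varepsilon\|z\|}\le C^p$. By Cauchy--Schwarz and $\|z\|\ge\|z\|_1/\sqrt p$,
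\[
\Big(\sum_i\nu_i\Big)^2\le C^p\sum_ze^{-\varepsilon\|z\|}\le C^p\Big(1+\frac{2\sqrt p}\varepsilon\Big)^p\le C^p(p/\ell)^{p/2}.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:high}}
\textbf{Part (i).} For $p\le2$ the bound is below $1$, so let $p\ge3$. On $\{K>0\}$, define
\[
G(x,y)=\frac{K(x-y)}{\max\{K(x),K(y)\}},\qquad\mE(\pi)=\iint G\,d\pi\,d\pi.
\]
We first show that $\kappa_0\ge1/\mE(\pi)$ for every probability measure $\pi$ on $\{K>0\}$. This uses equilibrium measures, as in the theory of maximum diversity \citep{leinster}.

If $\pi$ has finite support, let $\pi^*$ minimize $\mE$ among probability measures on that support. The first-order condition says that $\int G(x,y)\,d\pi^*(y)=\mE(\pi^*)$ on the support of $\pi^*$. List this support in increasing order of $K$, and put $\nu=\pi^*/\mE(\pi^*)$. Then
\[
\sum_{j\le i}\nu_jK(x_i-x_j)=K(x_i)\sum_{j\le i}\nu_jG(x_i,x_j)\le K(x_i).
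\]
This is a $0$-star of mass $1/\mE(\pi^*)\ge1/\mE(\pi)$. If $\pi$ is concentrated on $\{K\ge\delta\}$, the empirical measure of $m$ draws has expected energy at most $\mE(\pi)+1/(m\delta)$, so the claim holds for $\pi$. The general case follows by conditioning on $\{K\ge\delta\}$ and letting $\delta\downarrow0$.

We now choose $\pi$. Let $A_t=\{K>t\}$ and $N=\int_0^1|A_t|^{2/3}dt$, so that $0<N\le(\int K)^{2/3}$. Set $g(x)=|\{K\ge K(x)\}|^{-1/3}$ on $\{K>0\}$ and $g=0$ elsewhere. The level sets of $K$ are nested, so $|\{g>u\}|\le u^{-3}$, and $g\ge|A_t|^{-1/3}$ on $A_t$. Consequently
\[
|A_t|^{2/3}\le\int_{A_t}g\le\tfrac32|A_t|^{2/3},\qquad\int_0^\infty|A_t\cap\{g>u\}|^{2/3}du\le2|A_t|^{1/3}.
\]
Thus $Z=\int Kg$ lies in $[N,3N/2]$. Let $\pi$ have density $Kg/Z$. Decomposing $K$ and $g\one_{A_t}$ into level sets and applying Lemma \ref{lem:sets},
\begin{align*}
Z^2\mE(\pi)&=\iint K(x-y)\min\{K(x),K(y)\}g(x)g(y)\,dx\,dy\\
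&=\int_0^1\!\iint_{A_t\times A_t}K(x-y)g(x)g(y)\,dx\,dy\,dt\le\int_0^1\beta_pN\cdot4|A_t|^{2/3}dt=4\beta_pN^2 .
\end{align*}
So $\kappa_0\ge1/(4\beta_p)$. The claim follows from $c_p\le\sqrt{p/(2\pi)}$ and $12\sqrt3/\sqrt{2\pi}<9$.

\textbf{Part (ii).} Scale so that $K(z)=e^{-\|z\|^q}$ with $q\in\{1,2\}$. Stars embed in higher dimensions, so we may assume $p\ge3$. Take a $0$-star centered at $0$. For $k\ge0$, let $I_k=\{i:k\le\|x_i\|^q<k+1\}$ and $s_k=\sum_{i\in I_k}\nu_i$. Multiplying (\ref{eq:star}) by $\nu_i$ and summing over $I_k$ gives
\[
\tfrac12\sum_{i,j\in I_k}\nu_i\nu_jK(x_i-x_j)\le e^{-k}s_k .
\]
Write $x_i=\|x_i\|u_i$ with $u_i$ a unit vector. For $i,j\in I_k$ we have $\|x_i-x_j\|^q\le k\|u_i-u_j\|^q+5$, by the triangle inequality if $q=1$ and by (\ref{eq:sphere}) if $q=2$. The kernel $e^{-k\|u-u'\|^q}$ is positive definite and rotation invariant, so the uniform law minimizes its energy on the sphere. The double sum is therefore at least $e^{-5}s_k^2\,\bE e^{-kS^q}$. Hence
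\[
s_k\le2e^5/\bE e^{k\xi},\qquad\xi=1-S^q.
\]
By (\ref{eq:sphere}), the density of $\xi$ at $t\in[-1/2,1/2]$ is at least $C^{-1}\sqrt p\,e^{p\psi(t)}$, where $\psi(t)=\ln\big(w\sqrt{1-w^2/4}\big)$ and $w=(1-t)^{1/q}$. The function $\psi$ is smooth, does not depend on $p$, and has $\psi(0)=\frac12\ln\frac34$. For $|t|\le1/(2\sqrt p)$, the density is thus at least $C^{-1}\sqrt p\,(3/4)^{p/2}e^{p\psi'(0)t}$. Integrate over $1/(4\sqrt p)\le|t|\le1/(2\sqrt p)$, on the side where $t$ has the sign of $k+p\psi'(0)$. This gives
\[
\bE e^{k\xi}\ge C^{-1}(3/4)^{p/2}\exp\Big\{\frac{|k+p\psi'(0)|}{4\sqrt p}\Big\}.
\]
Summing over $k$ yields $\sum_ks_k\le C\sqrt p\,(4/3)^{p/2}$.\qed

\section{Proofs of the supplemental lemmas}\label{app:proofs}
\subsection{Proof of Lemma \ref{lem:pop}}
Condition on $(X_{n+1},V_{n+1})=(x,v)\in B$, and divide (\ref{eq:missed}) for $i=n+1$ by $n$. By the law of large numbers, the test sample is missed with probability tending to one. Dominated convergence finishes the proof.\qed

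\subsection{Proof of Lemma \ref{lem:comp}}
Let $D=\{z\ge0:\|z\|\le\|b\|+1\}$, with Euclidean projection $\Pi_D$. By Brouwer's theorem, $z\mapsto\Pi_D(z-Az+b)$ has a fixed point $z\in D$. It satisfies $(y-z)^\top(Az-b)\ge0$ for all $y\in D$. Taking $y=0$ gives $\|z\|^2\le z^\top Az\le z^\top b$, so $\|z\|\le\|b\|$. For small $\delta>0$ we may therefore take $y=z+\delta e_i$, and also $y=z-\delta e_i$ if $z_i>0$.\qed

\subsection{Proof of Lemma \ref{lem:concave}}
Let $a_\lambda=(1-\lambda)a+\lambda b$. It is enough to show that $J(a_\lambda)$ is concave in $\lambda\in(0,1)$. Indeed, Fatou's lemma then gives
\[
J(a)+J(b)\le\liminf_{\lambda\downarrow0}\{J(a_\lambda)+J(a_{1-\lambda})\}\le2J(a_{1/2}),
\]
and $a_{1/2}(t)=t/2$ has $2J(a_{1/2})=\int_0^1\sqrt{2t^{-1-\gamma}-1}\,dt$.

From now on write $a$ for $a_\lambda$ and $M$ for $M_{a_\lambda}$. Dots denote derivatives in $\lambda$ and primes derivatives in $t$. Let
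\[
F(a,M)=\sqrt{1+Ma^{-1-\gamma}},\qquad\omega=F_M=\frac{a^{-1-\gamma}}{2F},\qquad r=1-F^{-2}\in[0,1),
\]
where subscripts denote partial derivatives. Direct differentiation gives $\omega_{MM}>0$ and
\begin{equation}\label{eq:omega}
a\omega_a=-(1+\gamma)\big(1-\tfrac r2\big)\omega,\qquad M\omega_M=-\tfrac r2\omega,\qquad(a\omega_M)_a=\big\{\tfrac32(1+\gamma)r-1-2\gamma\big\}\omega_M .
\end{equation}
Locally uniformly in $\lambda\in(0,1)$, $a(t)/t$ is bounded below, $|\dot a|\le t$, and $M$ is bounded below near $t=0$. All integrands below are therefore $O(t^{-(1+\gamma)/2})$, which justifies differentiating under the integral. All boundary terms near $t=0$ are $O(t^{(1-\gamma)/2})$ and vanish. At $t=1$ we have $M=\dot M=0$ and $F=1$.

Differentiate $J=\int Fa'$, and integrate the term $F\dot a'$ by parts:
\[
\dot J=\dot a(1)+\int_0^1\omega\,(\dot Ma'-\dot aM')\,dt .
\]
Differentiate again, using $\ddot a=0$, and integrate the term $\omega\dot M\dot a'$ by parts. The terms $\omega_a\dot a\dot Ma'$ cancel, leaving
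\[
\ddot J=\int_0^1\Big\{(\omega\ddot M+\omega_M\dot M^2)a'-\omega_a\dot a^2M'-2\omega\dot a\dot M'-2\omega_M\dot a\dot MM'\Big\}dt .
\]
We have $M'<0$ and $\dot M'=\gamma(\dot a/a)M'$. So the last term equals $-\gamma^{-1}a\omega_M(\dot M^2)'$. Integration by parts replaces it with $\gamma^{-1}\dot M^2\{(a\omega_M)_aa'+a\omega_{MM}M'\}$. Dropping the nonpositive part that contains $\omega_{MM}$ and using (\ref{eq:omega}),
\[
\ddot J\le\int_0^1\omega\Big\{\ddot M+\frac{1+\gamma}\gamma\,\frac r2\Big(1-\frac{3r}2\Big)\frac{\dot M^2}M\Big\}a'\,dt+\int_0^1\omega|M'|\frac{\dot a^2}a\Big\{2\gamma-(1+\gamma)\Big(1-\frac r2\Big)\Big\}dt .
\]
The second brace is at most $(3\gamma-1)/2\le0$. For the first, note that
\[
\dot M=\gamma\int_t^1\frac{\dot a}a|M'|\,ds,\qquad\ddot M=-\gamma(1-\gamma)\int_t^1\frac{\dot a^2}{a^2}|M'|\,ds.
\]
Cauchy--Schwarz gives $\ddot M\le-\frac{1-\gamma}\gamma\dot M^2/M$. Also $\frac r2(1-\frac{3r}2)\le\frac1{12}$ and $\frac{1+\gamma}{12}\le1-\gamma$. So the first brace is nonpositive too, and $\ddot J\le0$.\qed

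\subsection{Proof of Lemma \ref{lem:tilt}}
We have $K(z)=\bE e^{-\|z\|^2/(2T)}$, with $T\sim\chi^2_1/p$ in the exponential case and $T=1$ in the Gaussian case. Let
\[
\mE_t=\iint e^{-\|x-y\|^2/(2t)}d\mu\,d\mu=\Big(\frac t{2\pi}\Big)^{p/2}\int e^{-t\|\zeta\|^2/2}|\hat\mu(\zeta)|^2d\zeta .
\]
Then $\mE=\bE\mE_T$, and $t^{-p/2}\mE_t$ is nonincreasing. Following the shifting argument of \citet{bana}, complete the square and apply Cauchy--Schwarz for the positive definite Gaussian kernel, pairing $\mu$ with a translate of itself or with a point mass:
\[
\iint e^{-\|x-y\|^2/(2t)+\theta^\top(x-y)}d\mu\,d\mu\le e^{t\|\theta\|^2/2}\mE_t,\qquad\int e^{-\|x\|^2/(2t)+\theta^\top x}d\mu\le e^{t\|\theta\|^2/2}\mE_t^{1/2}.
\]
This settles the Gaussian case. In the exponential case, reweighting the law of $T$ by $t^{p/2}$ gives the law of $\tilde T=\chi^2_{p+1}/p$. An increasing and a nonincreasing function of $\tilde T$ are nonpositively correlated, so
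\[
\bE\big[e^{T\|\theta\|^2/2}\mE_T\big]\le\bE\big[e^{\tilde T\|\theta\|^2/2}\big]\mE=(1-\|\theta\|^2/p)^{-(p+1)/2}\mE\le e^{2\|\theta\|^2}\mE .
\]
Finally, Cauchy--Schwarz gives
\[
\bE\big[e^{T\|\theta\|^2/2}\mE_T^{1/2}\big]\le(1-2\|\theta\|^2/p)^{-1/4}\mE^{1/2}\le e^{\|\theta\|^2}\mE^{1/2}.\qquad\qed
\]

\subsection{Proof of Lemma \ref{lem:sets}}
By the Riesz rearrangement inequality \citep[Theorem 3.7]{lieb}, the integral does not decrease when the three sets are replaced by centered balls of the same volumes. Call their radii $R_1,R_2,R_3$. Let $r=\|x\|$, $s=\|y\|$ and $u=\|x-y\|$, and let $\Delta$ be the area of the triangle with these sides. In polar coordinates, $dx\,dy$ maps to
\[
c_p|\mathbb S^{p-1}|^2(2\Delta)^{p-3}\,rsu\,dr\,ds\,du .
\]
The quantity $(2\Delta)^3$ equals $(rsu)^2$ times the product of the sines of the three angles. This product is at most $(\sqrt3/2)^3$ by concavity of $\ln\sin$. So the integral is at most
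\[
c_p|\mathbb S^{p-1}|^2\Big(\frac{\sqrt3}2\Big)^{p-3}\prod_{i=1}^3\int_0^{R_i}r^{2p/3-1}dr=c_p|\mathbb S^{p-1}|^2\Big(\frac{\sqrt3}2\Big)^{p-3}\Big(\frac3{2p}\Big)^3(R_1R_2R_3)^{2p/3}.
\]
Since $(|A||B||D|)^{2/3}=p^{-2}|\mathbb S^{p-1}|^2(R_1R_2R_3)^{2p/3}$, this is the stated bound.\qed

\end{document}
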